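# Marginal Stability of the Skewed Pivot-Blend Likelihood: Critical Exponents and the Failure of the Jackknife

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-piece error densities usually change scale at the mode. The skewed pivot-blend model of She, Wu, Tao and Sinha lets the change occur anywhere. We show that this freedom can give maximum likelihood the critical behavior of a spin glass.

We consider Gaussian designs with $\log n\ll p\ll n^{2/3}$ and a known error law. Its base density is strongly log-concave with bounded log-curvature, and its larger scale lies on the tail side of an off-mode pivot. Every stationary point of the likelihood is then first-order efficient. Yet when one response crosses the pivot, the maximizer jumps by $J_n\,p/n$, and every subsequential limit $J$ satisfies $\mathbb EJ^{-r}<\infty$ if and only if $r<1$. The residuals avoid an explicit interval around the pivot, and their count grows from its edge with exponent two, the lower bound holding in mean along a sequence of scales. These exponents match the avalanche and pseudogap predictions for the Sherrington–Kirkpatrick model. As a consequence, the jackknife overstates the squared estimation error by a factor of order $p$.

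**Keywords:** skewed data; two-piece densities; nonconvex likelihood; jackknife; marginal stability; spin glasses.

## 1 Introduction

Skewed regression errors are often modeled by giving the two halves of a density different scales (Fernández and Steel, 1998; Rubio and Steel, 2014). When the halves meet at the mode of a log-concave density, the negative log-likelihood is convex in the regression coefficients.

She et al. (2024) argued that the meeting point, which they call the *pivotal point*, should be free. Their skewed pivot-blend family fits several data sets better than its predecessors, but its likelihood can be nonconcave. They appeal to standard likelihood asymptotics, observe that the fit depends on initialization, and prove error bounds for global optimizers. This leaves open whether the global optimizer behaves like an ordinary maximum likelihood estimator.

We answer this question for a Gaussian design and a known error law. The answer depends on the sign of a single number $\kappa$, the drop in the slope of the loss at the pivot. For $\kappa\le0$ the problem is convex. For $\kappa>0$, and under Assumption $\mathcal A$ below, our contributions are as follows.

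1. All stationary points lie within $O(p/n)$ of each other and share the efficient first-order expansion.

2. Inside this cluster the likelihood is **marginally stable**. We identify the critical exponent of the jumps of the estimator, the exact edge of a gap in its residuals, and the exponent at that edge. Exponents of this kind have long been predicted for mean-field spin glasses. We know of no earlier proof of them for a statistical estimator. The argument uses no replica calculation or Parisi formula.

3. Deleting a typical observation moves the estimator by order $p/n$, against $O(\sqrt p/n)$ in the convex case. The jackknife is therefore wrong by a factor of order $p$. This happens at dimensions where Wilks's approximation remains valid for regular exponential families (Portnoy, 1988).

**Notations and symbols.** Put $\alpha=p/n$ and $\|v\|_\Sigma=(v^T\Sigma v)^{1/2}$. Unmarked norms are Euclidean or spectral, and $X_S$ consists of the rows of $X$ indexed by $S$. Positive constants $c,C$ depend only on the error law unless indicated. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-A})$ for every $A$. A quantity is $o(1)$ w.o.p. if its absolute value is below each fixed $\delta>0$ w.o.p.

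## 2 The Pivot-Blend Likelihood

### 2.1 A Kink at the Pivot

Let $\phi=e^{-\rho}$ be a base density, $m$ the pivot, and $\sigma,\nu>0$ the left and right scales. Measured from the pivot, a pivot-blend error has density $f\propto e^{-\ell}$, where
$$\ell(r)=\rho(m+r/\sigma)1_{r\le0}+\rho(m+r/\nu)1_{r>0}.$$
Write $\psi=\ell'$, let $\psi_\mp=\psi(0\mp)$, and define
$$\kappa=\psi_--\psi_+=\rho'(m)(1/\sigma-1/\nu).$$

We observe $y_i=x_i^T\beta^*+\epsilon_i$ for $1\le i\le n$. With $r_i(\beta)=y_i-x_i^T\beta$, the estimator $\hat\beta$ minimizes
$$L(\beta)=\sum_{i=1}^n\ell(r_i(\beta))$$
over $\mathbb R^p$. Ties are broken measurably and without reference to the order of the observations.

**Assumption $\mathcal A$.**

- (i) The $x_i$ are i.i.d. $N(0,\Sigma)$ with $\Sigma\succ0$. The errors are i.i.d., independent of the design, with a fixed and known density $f$.
- (ii) $\rho\in C^2(\mathbb R)$ and $0<\inf\rho''\le\sup\rho''<\infty$.
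- (iii) $\kappa>0$.
- (iv) $p/\log n\to\infty$ and $p=o(n^{2/3})$.

Condition (iii) says that the pivot is off the mode and the larger scale is on its tail side. Conditions (ii) and (iii) hold for the skewed Gaussian law in the second simulation example of She et al. (2024), and for the law they fit to the abalone data.

Write $\ell(r)=\ell_0(r)-\kappa r_+$. Then $\ell_0$ is $C^1$, and $c\le\ell_0''\le C$ away from zero. Define
$$H=\mathbb E\ell_0''(\epsilon_1),\qquad I=\mathbb E\psi(\epsilon_1)^2=H-\kappa f(0),\qquad b=\frac{\kappa}{2H}.$$
The identity for the Fisher information $I$ follows by integration by parts.

**Remark 1 (Sides as Spins).** For a pattern $s\in\{0,1\}^n$, let
$$L_s(\beta)=\sum_i\{\ell_0(r_i(\beta))-\kappa s_ir_i(\beta)\}.$$
Each $L_s$ is strongly convex, and $L=\min_sL_s$ because $\kappa>0$. Fitting the model thus amounts to choosing a side of the pivot for every observation. The choices interact through the inner products $x_i^T\Sigma^{-1}x_j$, which have random signs.

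### 2.2 Jumps and Residual Gaps

Hold everything else fixed and move $\epsilon_1$ through $[-1,1]$. Lemma A.7 shows that, w.o.p., the first fitted residual changes sign at exactly one point. There $L$ has global minimizers $\beta^-$ and $\beta^+$ with negative and positive first residual. Define the normalized **jump**
$$J_n=\|\beta^+-\beta^-\|_\Sigma/\alpha,$$
with any measurable choice of $\beta^\pm$, and with $J_n=0$ on the exceptional event.

For the original sample, count the residuals near the pivot by
$$N_n(t)=\#\{i:|r_i(\hat\beta)|\le(b+t)\alpha\}.$$

### 2.3 Other Related Works

Smooth nonconvex losses have benign landscapes, under suitable conditions, once $n/p$ is large (Mei et al., 2018; Montanari and Saeed, 2026). Vilucchio et al. (2025) prove replica-symmetric formulas under weak convexity and a stability condition. A concave kink violates these hypotheses at every sample size. Montanari and Zhou (2026) study replica symmetry breaking and algorithmic thresholds when $p\asymp n$. Wang et al. (2026) show that nonsmooth empirical risks can have spurious minima despite a benign population risk. El Karoui and Purdom (2018) find that the jackknife inflates variances by a constant factor when $p\asymp n$.

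The closest antecedents of Theorem 2 are predictions in physics. Thouless et al. (1977) and Palmer and Pond (1979) argued that the density of local fields in the Sherrington–Kirkpatrick (SK) model vanishes linearly. Stability suggests an upper bound, and marginal stability is the assertion that the bound is attained (Müller and Wyart, 2015). Le Doussal et al. (2012) derived scale-free ground-state jumps by the replica method. On the rigorous side, Auffinger et al. (2020) proved infinite-step replica symmetry breaking for the SK model at zero temperature, which does not by itself determine these exponents.

Our proof adapts the stability argument of Palmer and Pond. Lemma A.6 is a form of stochastic stability (Aizenman and Contucci, 1998), and its use of complete monotonicity follows the study of chaos by Chatterjee (2014). Integrals over ties also appear in Mikkelsen and Hansen (2018), and the Gaussian rotation in Appendix A.6 is from Pisier (1986).

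## 3 Analysis of the Maximum Likelihood Estimator

### 3.1 First-Order Behavior

Let $\partial L(\beta)$ be the convex hull of the gradients of the pieces $L_s$ active at $\beta$. A point is stationary if $0\in\partial L(\beta)$.

**Theorem 1.** *Suppose Assumption $\mathcal A$ holds, with $p=o(n)$ allowed in (iv). Then, w.o.p., all $\beta$ with $\|\beta-\hat\beta\|_\Sigma\ge C\alpha$ and all $\zeta\in\partial L(\beta)$ satisfy*
$$\min\{\zeta^T(\beta-\hat\beta),\ L(\beta)-L(\hat\beta)\}\ge cn\|\beta-\hat\beta\|_\Sigma^2.\tag{1}$$
*Moreover, w.o.p., every stationary point $\beta$ satisfies*
$$\|\beta-\beta^*-(nI\Sigma)^{-1}X^T\psi(\epsilon)\|_\Sigma=o(\sqrt\alpha).\tag{2}$$

In particular, $\|\hat\beta-\beta^*\|_\Sigma^2=(1+o_P(1))\alpha/I$, and initialization does not matter to first order. The radius $C\alpha$ carries no logarithmic factor, which the next results require.

### 3.2 Critical Exponents

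**Theorem 2.** *Under Assumption $\mathcal A$, there is $t_0>0$, depending only on the error law, for which the following hold.*

*(a) W.o.p., $J_n\le C$. If $J_n$ converges in law to $J$ along a subsequence, then for $0<t\le t_0$,*
$$\mathbb P(J\le t)\le Ct\log^{3/2}(1/t),\qquad \mathbb E\frac1{J\vee t}\ge c\log^{1/2}(1/t).\tag{3}$$
*Hence $J>0$ almost surely, and*
$$\mathbb EJ^{-r}<\infty\quad\Longleftrightarrow\quad r<1.$$
*Also, $\mathbb P(J\le t)\ge ct\log^{-1/2}(1/t)$ for a sequence of values $t\downarrow0$.*

*(b) For each fixed $0<t\le t_0$, w.o.p.,*
$$N_n(-t)=0,\qquad N_n(t)\le Cp\,t^2\log(1/t).\tag{4}$$
*Along any subsequence as in (a), there is a sequence of values $t\downarrow0$ for which*
$$\liminf_n\frac{\mathbb EN_n(t)}p\ge\frac{ct^2}{\log(1/t)}.\tag{5}$$

Changing the side of one observation alone would move the estimate by order $\sqrt p/n$, giving $J=0$. Part (a) says that this essentially never happens. It also says that jumps occur on infinitely many scales, each of order $p/n$.

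**Remark 2 (The Edge of the Gap).** For convex losses, residuals are described by a proximal map (El Karoui et al., 2013). Formal use of that description here suggests a gap of half-width $\kappa\alpha/(2I)$. Part (b) shows that the edge of the mean residual distribution is instead at $\kappa\alpha/(2H)$, which is strictly smaller.

**Remark 3 (Why the Exponent Is One).** The proof bounds the frequency of small jumps from both sides.

For the upper bound, global optimality limits the number of residuals near the edge, as in (4). The observation that triggers a jump behaves like a uniformly chosen member of the set that changes sides. It follows that small jumps leave residuals near the edge, so they must be rare.

For the lower bound, $J$ is also the response of the estimator to a random linear perturbation of $L$. The quantity $\mathbb E(1/J)$ bounds the rate at which jumps occur as this perturbation varies. If the rate were finite, positive definiteness would force $\mathbb P(J=0)>0$, contradicting the upper bound.

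### 3.3 Influence, the Jackknife, and Near Ties

Let $\hat\beta_{-i}$ be the estimate without observation $i$, and let $\bar\beta$ be the average of these estimates. The jackknife estimate of total variance is
$$\mathrm{JK}=\frac{n-1}n\sum_i\|\hat\beta_{-i}-\bar\beta\|_\Sigma^2.$$

**Theorem 3.** *Under Assumption $\mathcal A$, the following hold.*

*(a) W.o.p., $\max_i\|\hat\beta-\hat\beta_{-i}\|_\Sigma\le C\alpha$. For $0<t\le t_0$,*
$$\limsup_n\mathbb P(\|\hat\beta-\hat\beta_{-1}\|_\Sigma\le t\alpha)\le C\log^{-1/2}(1/t).$$

*(b) The ratio $\mathrm{JK}/(p\|\hat\beta-\beta^*\|_\Sigma^2)$ is bounded away from zero and infinity in probability.*

*(c) For all $\theta,\delta>0$ there is $t>0$ such that, for large $n$ and with probability at least $1-\delta$, $L$ has a strict local minimizer $\beta'$ with*
$$\|\beta'-\hat\beta\|_\Sigma\ge t\alpha,\qquad L(\beta')-L(\hat\beta)\le\theta\alpha.$$

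A quadratic log-likelihood would lose order $p\alpha$ over the distance in (c).

**Remark 4 (The Convex Case).** If $\kappa\le0$, the criterion is strongly convex with modulus $cn$, w.o.p. Then $\|\hat\beta-\hat\beta_{-i}\|_\Sigma\le C(1+|r_i(\hat\beta)|)\sqrt p/n$, and $\mathrm{JK}=O_P(\alpha)$. Given the other assumptions, the sign condition in Theorem 3 is therefore necessary. Classical two-piece families have $\kappa=0$.

## 4 Summary

Under Assumption $\mathcal A$, pivot-blend regression is classical at the scale $\sqrt{p/n}$ of its estimation error and marginally stable at the scale $p/n$. The finer structure leaves efficiency intact, but it governs case deletion and makes the jackknife diverge relative to the true error.

We have not treated joint estimation of the intercept, pivot and scales, or proved Theorems 2 and 3 beyond $p=o(n^{2/3})$. We also have not shown that the law of $J$ is unique, or that the lower bounds on $\mathbb P(J\le t)$ and $\mathbb EN_n(t)$ hold at every small $t$. The physics predictions suggest that they do, without logarithms.

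## A Technical Details

### A.1 Basics

A linear change of variables gives $\Sigma=\mathrm{Id}$ and $\beta^*=0$. By standard Gaussian concentration, w.o.p. all singular values of $X$ are $(1+o(1))\sqrt n$, $\|X^T\psi(\epsilon)\|\le C\sqrt{np}$, and
$$\max_{i,j}|x_i^Tx_j-p1_{i=j}|=o(p),\qquad \|X_S\|^2\le C\{p+|S|\log(en/|S|)\}\ \text{ for all }S.\tag{A.1}$$

Let $Q(\beta)=\sum_i\ell_0(r_i(\beta))$. We can write $\nabla Q(\beta')-\nabla Q(\beta)=\mathcal H(\beta'-\beta)$ with $\mathcal H=\sum_i\omega_ix_ix_i^T$, where $\omega_i$ averages $\ell_0''$ between the two residuals. W.o.p., the eigenvalues of $\mathcal H$ lie in $[cn,Cn]$, and
$$\|\mathcal H-nH\,\mathrm{Id}\|=o(n)\quad\text{whenever }\|\beta\|,\|\beta'\|\le\alpha^{1/3}.\tag{A.2}$$
Indeed, (A.2) holds with the weights $\ell_0''(\epsilon_i)$ by concentration. Since $\|X\beta\|^2+\|X\beta'\|^2=o(n)$ and $\ell_0''$ is continuous away from zero, at most $\delta n$ weights change by more than $\delta$. Their contribution is $O(n\delta\log(1/\delta))$ by (A.1).

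We call a linear term $-w^T\beta$ a *tilt*. Let $V_s$ and $\beta_s$ be the minimum and minimizer of $L_s(\beta)-w^T\beta$. Every minimizer of the tilted $L$ is some $\beta_s$, and
$$\|\beta_s\|\le C\{\|X\|(\sqrt n+\|\epsilon\|)+\|w\|\}/s_{\min}(X)^2.$$
For the Gaussian tilts used below, each fixed moment of this bound grows at most polynomially in $n$. We may therefore discard complements of overwhelming events in all expectations.

**Lemma A.1.** *Let $D\ge0$ be convex. Let $\bar D$ have a $C_0n$-Lipschitz gradient, with $\bar D(0)=0$ and $\nabla\bar D(0)=0$. Suppose $|D-\bar D|\le2\delta^2nt^2$ on a $\delta^2t$-net of $B(0,8t)$, where $\delta\le1$. Then on $B(0,2t)$ every subgradient of $D$ is within $C\delta nt$ of $\nabla\bar D$, with $C$ depending only on $C_0$.*

*Proof.* The convex hull of the net contains $B(0,7t)$, so $0\le D\le Cnt^2$ there. Thus $D$ is $Cnt$-Lipschitz on $B(0,5t)$, and $|D-\bar D|\le C\delta^2nt^2$ on $B(0,4t)$. Apply the subgradient inequality with steps of length $\delta t$. ∎

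### A.2 Proof of Theorem 1

For fixed $\theta$, the first-order Taylor remainder of $(r_i)_+$ at $\theta$ is
$$k_i(v)=\{\operatorname{sign}(r_i(\theta))x_i^Tv-|r_i(\theta)|\}_+.$$
Since $f$ is bounded, $\mathbb Ek_i(v)^j\le C^jj!\,t^{j+1}$ when $\|v\|\le8t$. By Bernstein's inequality, $\sum_ik_i(v)$ deviates from its mean by more than $\delta^2nt^2/2$ with probability at most $2e^{-c_\delta nt}$. The same holds for the sum restricted to $|r_i(\theta)|\le1$.

*Step 1: large distances.* Let $h(t)=\mathbb E\ell(\epsilon_1+t)$. It has a bounded continuous second derivative, with $h'(0)=0$ and $h''(0)=I$. Since $f$ is unimodal, the superlevel sets of $f$ and $-\ell$ are nested intervals. The overlap of two nested intervals cannot increase as one is translated away. The layer-cake formula therefore gives $th'(t)\ge0$.

It follows that $\mathcal R(\beta)=\mathbb Eh(-x_1^T\beta)$ satisfies $\beta^T\nabla\mathcal R(\beta)\ge c\|\beta\|^2$ on any fixed ball, and $\nabla\mathcal R(\beta)=I\beta+o(\|\beta\|)$ near zero.

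Apply Lemma A.1 to the Taylor remainders at zero of $Q$ and $\sum_i(r_i)_+$, comparing each with its mean, at dyadic $t\in[\sqrt\alpha,C]$. The summands for $Q$ are at most $C(x_i^Tv)^2$, so they concentrate as well. Each net has at most $C_\delta^p$ points, and $nt\gg p$. Hence, w.o.p.,
$$\zeta=-X^T\psi(\epsilon)+n\nabla\mathcal R(\beta)+o\{n(\|\beta\|+\sqrt\alpha)\}\tag{A.3}$$
for all $\|\beta\|\le C$ and $\zeta\in\partial L(\beta)$. For larger $\beta$, use $\zeta=\mathcal H\beta+O(n)$.

Thus $\beta^T\zeta\ge cn\|\beta\|^2$ and $\|\zeta\|\le Cn\|\beta\|$ when $\|\beta\|\ge C_1\sqrt\alpha$. All stationary points lie in $B(0,C_1\sqrt\alpha)$, and (A.3) gives (2). The gradient bound in (1) also follows for $\|\beta-\hat\beta\|\ge t_1:=C_2\sqrt\alpha$, with $C_2$ large.

*Step 2: small distances.* Fix a small $\delta$. For $t=2^{-j}t_1\ge K\alpha$, take a $t$-net of $B(0,t_1)$ with at most $(3t_1/t)^p$ points. For $\theta$ in this net, put
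$$D_\theta(v)=\sum_{|r_i(\theta)|\le1}k_i(v).$$
Because $f$ is Lipschitz, $\mathbb ED_\theta(v)=nf(0)\|v\|^2/2+o(nt^2)$ on $B(0,8t)$. Call $\theta$ *bad* if $D_\theta$ differs from this quadratic by more than $\delta^2nt^2$ somewhere on the net in Lemma A.1. This has probability at most $C_\delta^pe^{-c_\delta nt}$.

Condition on $\epsilon$, on $X\theta$, and on the rows with $|r_i(\theta)|\le1$. These determine whether $\theta$ is bad. The projection of $\nabla L(\theta)$ on $\theta^\perp$ remains Gaussian, with variance $\sum_{|r_i(\theta)|>1}\psi(r_i(\theta))^2$ in each direction. W.o.p. this variance exceeds $cn$ for all $\theta$ at once, since $\|X\theta\|^2=o(n)$. When it does, the conditional probability that $\|\nabla L(\theta)\|\le2Int$ is at most $(Ct/\sqrt\alpha)^{p-1}$.

Outside a negligible event, the probability that some bad net point has such a small gradient is therefore at most
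$$\sum_t(3t_1/t)^p(Ct/\sqrt\alpha)^{p-1}C_\delta^pe^{-c_\delta nt}\le n\sum_t(C_\delta')^pe^{-c_\delta nt}\le e^{-p},$$
provided $K$ is large.

We now show by downward induction on $t$ that
$$\|\zeta-nI(\beta-\hat\beta)\|\le nIt/4\quad\text{for }\|\beta-\hat\beta\|\le t.\tag{A.4}$$
Choose a net point $\theta$ within $t$ of $\hat\beta$. Its gradient has norm at most $2Int$, by (A.3) if $t=t_1$ and by (A.4) at $2t$ otherwise. So $\theta$ is not bad.

The terms omitted from $D_\theta(v)$ total at most $\|X_Sv\|^2$, where $S=\{i:|x_i^Tv|>1\}$. As $|S|=o(n)$, this is $o(nt^2)$. Lemma A.1, (A.2) and $I=H-\kappa f(0)$ give
$$\|\zeta-\nabla L(\theta)-nI(\beta-\theta)\|\le C\delta nt\quad\text{on }B(\theta,2t).$$
Subtracting the same relation at $\hat\beta$ proves (A.4) for small $\delta$. This gives the gradient bound in (1). Integrating along rays from $\hat\beta$ and enlarging $C$ gives the bound on $L$. ∎

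We record two consequences. First, for fixed $K$, w.o.p.,
$$L(\beta)-L(\hat\beta)\le Kp\|\beta-\hat\beta\|+\alpha\quad\Longrightarrow\quad\|\beta-\hat\beta\|\le C_K\alpha.\tag{A.5}$$
This covers tilts of norm $O(p)$. It also covers the addition of a fixed number of observations, since $\ell(r-\xi)\ge\ell(r)-C(1+|r|)|\xi|$.

Second, an independent row $x$ satisfies, w.o.p.,
$$\sup_{\|\beta-\hat\beta\|\le C\alpha}|x^T\beta|\le|x^T\hat\beta|+2C\sqrt p\,\alpha=o(1).\tag{A.6}$$
This is where $p=o(n^{2/3})$ enters.

### A.3 Observations Near the Pivot

Fix a large constant $B$. Call $S$ *close* if $\|r_S(\hat\beta)\|\le B\alpha(\sqrt p+\|X_S\|)$.

**Lemma A.2.** *For each sufficiently small fixed $q>0$, the following hold w.o.p.*

*(i) Every close $S$ with $|S|\le qp$ has $\|X_SX_S^T/p-\mathrm{Id}\|\le C\sqrt{q\log(1/q)}$.*

*(ii) Split a close set of size $k=2\lfloor qp/2\rfloor$ into its first and second halves $S_1,S_2$. At least $k/4$ indices $i\in S_1$ have $\|X_{S_2}x_i\|^2\ge kp/16$.*

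*Proof.* Fix $S$ of size $k\le p$, and put $a=\|X_S\|/\sqrt p$. Let $\tilde\beta$ be the estimate without $S$, and let $v=\tilde\beta-\hat\beta$. Optimality of $\tilde\beta$ gives
$$L(\tilde\beta)-L(\hat\beta)\le C(\sqrt k+\|r_S(\hat\beta)\|)\|X_Sv\|+C\|X_Sv\|^2.$$
Work on the event where (1) and (A.1) hold, so that $\|X_S\|^2=o(n)$. If $S$ is close, we obtain $\|v\|\le C\alpha(1+a)$, and hence
$$\|\epsilon_S-X_S\tilde\beta\|\le C\alpha\sqrt p\,(1+a)^2.$$

The vector $\epsilon_S$ is independent of $(X,\tilde\beta)$, and $f$ is bounded. The last event thus has conditional probability at most $\{C\alpha(1+a)^2\sqrt{p/k}\}^k$. Also $\mathbb E(1+a)^{4k}\le C^k$. Sum over the at most $(en/k)^k$ sets and apply Cauchy–Schwarz. For any measurable set $\mathcal B$ of matrices, the probability that our event holds and some close $S$ of size $k$ has $X_S\in\mathcal B$ is at most
$$(Cp/k)^{3k/2}\,\mathbb P(X_{\{1,\dots,k\}}\in\mathcal B)^{1/2}.\tag{A.7}$$

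For a fixed set, (i) with constant $C'$ fails with probability at most $2\exp\{-cC'^2pq\log(1/q)\}$. Summing (A.7) over $k\le qp$ proves (i) for large $C'$.

For (ii), condition on $X_{S_2}$, whose singular values exceed $\sqrt p/2$ under (i). The inequalities for different $i\in S_1$ fail independently, each with probability at most $e^{-ck}$. Thus $k/4$ of them fail with probability at most $2^ke^{-ck^2}$, and (A.7) applies again. ∎

Now allow a tilt with $\|w\|\le p$. Let $d_s=V_s-\min_{s'}V_{s'}$ and $\varsigma_i=2s_i-1$. If $d_s\le\alpha$, then $\|\beta_s-\hat\beta\|\le C\alpha$ by (A.5).

Reversing $s$ on a set $T$ adds $\kappa\sum_T\varsigma_ir_i$ to $L_s$. Put $z_T=\sum_T\varsigma_ix_i$ and evaluate the new objective at $\beta_s+\kappa z_T/(nH)$. By (A.2), whenever $\|z_T\|\le Cp$,
$$\sum_{i\in T}\varsigma_ir_i(\beta_s)\ge(b-o(1))\frac{\|z_T\|^2}n-\frac{d_s}\kappa.\tag{A.8}$$

Call $s$ *nearly optimal* if $d_s\le n^{-2}$. For two patterns $s,s'$, write
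$$S=\{i:s_i\ne s_i'\},\quad\Delta=\beta_{s'}-\beta_s,\quad\mathsf J=\|\Delta\|/\alpha,\quad\mathsf R_i=|x_i^T\Delta|/\alpha.$$

**Lemma A.3.** *Fix a small $t>0$, and let $\delta_t=C_3t\sqrt{\log(1/t)}$ with $C_3$ large. W.o.p., all nearly optimal pairs satisfy $\mathsf J^2\le C|S|/p$. If also $\mathsf J\le2t$, then $\mathsf R_i\le2b+\delta_t$ for at least half of the $i\in S$.*

*Proof.* Taking singletons in (A.8) shows that, for $i\in S$, the two residuals have opposite signs and $\mathsf R_i=\varsigma_ix_i^T\Delta/\alpha\ge2b-o(1)$. Both minimizers are within $C\alpha$ of $\hat\beta$, so $S$ is close.

Subtracting the two stationarity equations gives $\mathcal H\Delta=\kappa z_S$. Therefore
$$\mathsf J^2=(4b^2+o(1))\frac{\|z_S\|^2}{p^2},\qquad\sum_{i\in S}\mathsf R_i=(2b+o(1))\frac{\|z_S\|^2}p.$$
The first claim follows from Lemma A.2(i) when $|S|/p$ is small, and from $\mathsf J\le C$ otherwise.

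The display also gives $|S|\le Cp\mathsf J^2$. If $\mathsf J\le2t$, Lemma A.2(i) then bounds the average of the $\mathsf R_i$ over $S$ by $2b+Ct\sqrt{\log(1/t)}$. Since each is at least $2b-o(1)$, Markov's inequality finishes the proof. ∎

*Proof of (4).* Use (A.8) with $w=0$ and the optimal pattern. Singletons give $N_n(-t)=0$.

Suppose $N_n(t)\ge k=2\lfloor qp/2\rfloor$, and choose a set $S$ of $k$ counted observations. This set is close. On it define $\Gamma_{ij}=\varsigma_i\varsigma_jx_i^Tx_j/p$ for $i\ne j$, and $\Gamma_{ii}=0$. Then $\|\Gamma\|\le C\sqrt{q\log(1/q)}$ and $\max|\Gamma_{ij}|=o(1)$. By (A.8),
$$b\,z^T\Gamma z\le(t+o(1))\sum_iz_i\tag{A.9}$$
for $z\in\{0,1\}^S$. Independent rounding extends this to $[0,1]^S$, because $\Gamma$ has zero diagonal.

Take independent Bernoulli$(\tau)$ variables $z_j$ on $S_2$. For $i\in S_1$, put $h_i=\sum_{j\in S_2}\Gamma_{ij}z_j$ and $z_i=\tau1_{h_i>0}$. By Lemma A.2(ii), at least $k/4$ of the $h_i$ have variance at least $c\tau q$. For large $n$, their fourth central moments are at most four times their squared variances. Hence $\mathbb E_z|h_i-\mathbb E_zh_i|\ge c\sqrt{\tau q}$ for these $i$.

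Also $\sum_i|\mathbb E_zh_i|\le\tau k\|\Gamma\|$. The cross terms of $z^T\Gamma z$ equal $2\tau\sum_i(h_i)_+$, and each diagonal block has mean at least $-\tau^2k\|\Gamma\|$. Thus
$$\mathbb E_zz^T\Gamma z\ge\tau k\{c\sqrt{\tau q}-4\tau\|\Gamma\|\},\qquad\mathbb E_z\sum_iz_i\le\tau k.$$
With $\tau=c'/\log(1/q)$ and $c'$ small, (A.9) forces $t\ge c\sqrt{q/\log(1/q)}$. This is impossible when $q$ is a large constant multiple of $t^2\log(1/t)$. ∎

### A.4 Response to Gaussian Tilts

Subscripts now indicate the sample size, with $p$ unchanged. Let $u_n(w)$ attain
$$\Psi_n(w)=\max_\beta\{w^T(\beta-\hat\beta_n)-L_n(\beta)+L_n(\hat\beta_n)\}.$$
Throughout, $g\in\mathbb R^p$ and $G\in\mathbb R^{p\times r}$ are standard Gaussian and independent of the data, and $r$ is fixed. The next two lemmas also apply at sample size $n-j$ for any fixed $j$.

**Lemma A.4.** *For fixed $\lambda$, $\Lambda_n(\lambda):=\mathbb E\Psi_n(\lambda g)=\{\lambda^2/(2I)+o(1)\}\alpha$.*

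*Proof.* Add an observation with row $x$ and error $\epsilon_0$. Put
$$\hat\xi=x^T(\hat\beta_{n+1}-\hat\beta_n),\qquad\xi(\lambda)=x^T(u_n(\lambda x)-\hat\beta_n).$$
Here $\xi(\lambda)$ is a subgradient of the convex function $\lambda\mapsto\Psi_n(\lambda x)$. For bounded $\gamma$, exchangeability, $\mathbb Ex=0$ and (2) give
$$\mathbb E\gamma(\epsilon_0)\hat\xi=\frac1{n+1}\mathbb E\Big\{\sum_i\gamma(\epsilon_i)x_i\Big\}^T\hat\beta_{n+1}=\frac\alpha I\,\mathbb E[\gamma\psi(\epsilon_0)]+o(\alpha),$$
where the sum runs over all $n+1$ observations.

Suppose $\epsilon_0$ lies in a fixed compact interval that excludes zero. Add the optimality inequalities of $\hat\beta_{n+1}$ and $u_n(\lambda x)$. By (A.5) and (A.6), w.o.p.,
$$\{\lambda-\psi(\epsilon_0)+o(1)\}\{\hat\xi-\xi(\lambda)\}\le0$$
for bounded $\lambda$. Hence $\xi(\psi(\epsilon_0)-\delta)\le\hat\xi\le\xi(\psi(\epsilon_0)+\delta)$ for fixed $\delta>0$.

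Take $\gamma=\psi'/f$ on the interval and zero elsewhere. If $\psi$ maps the interval onto $[\lambda_0,\lambda_1]$, we obtain
$$\Lambda_n(\lambda_1-\delta)-\Lambda_n(\lambda_0-\delta)-o(\alpha)\le\frac{\alpha(\lambda_1^2-\lambda_0^2)}{2I}\le\Lambda_n(\lambda_1+\delta)-\Lambda_n(\lambda_0+\delta)+o(\alpha).$$
Shifting the interval and letting $\delta\downarrow0$ identifies the increments of $\Lambda_n/\alpha$ within $(-\infty,\psi_-)$ and within $(\psi_+,\infty)$. These two intervals overlap and cover $\mathbb R$, and $\Lambda_n(0)=0$. ∎

**Lemma A.5.** *Fix $a\in\mathbb R^r$, and let $w=Ga$ and $u=u_n(w)$. Put $d(\beta)=L_n(\beta)-L_n(u)-w^T(\beta-u)$ and*
$$U_\eta=\{\beta:d(\beta)\le\eta(\alpha+\|G^T(\beta-u)\|_1)\},\qquad0<\eta\le(2r)^{-2}.$$
*Then, with $C_r$ independent of $a$,*
$$\limsup_n\alpha^{-1}\mathbb E\sup_{\beta\in U_\eta}\{\|\beta-u\|+\|G^T(\beta-u)\|_1\}\le C_r\sqrt\eta.$$

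*Proof.* Let $Z(v)=\Psi_n(w+\sqrt\eta v)+\Psi_n(w-\sqrt\eta v)-2\Psi_n(w)$. Using $\beta$ as a trial point in one maximum and $u$ in the other gives
$$\sqrt\eta\,|v^T(\beta-u)|\le d(\beta)+Z(v).\tag{A.10}$$
If $v$ is a column of $G$ or an independent standard Gaussian vector, Lemma A.4 gives $\mathbb EZ(v)=(\eta/I+o(1))\alpha$.

Sum (A.10) over the columns $G_j$ and use $r\sqrt\eta\le1/2$. On $U_\eta$ this yields
$$\|G^T(\beta-u)\|_1\le2r\sqrt\eta\,\alpha+2\eta^{-1/2}\sum_jZ(G_j).$$
In particular, $\mathbb E\sup_{U_\eta}d\le C_r\eta\alpha$ for large $n$. Averaging (A.10) over an independent Gaussian $v$ now bounds $\|\beta-u\|$. ∎

**Lemma A.6.** *Every subsequence has a further subsequence and laws $\mathcal L_\lambda$ on $[0,C]$ such that, for all fixed $j\ge0$, $r$ and $a,a'\in\mathbb R^r$,*
$$\|u_{n-j}(Ga)-u_{n-j}(Ga')\|/\alpha\ \Longrightarrow\ \mathcal L_{\|a-a'\|}.$$
*For $t>0$, the function $h_t(\lambda)=\int e^{-z^2/t^2}\mathcal L_\lambda(dz)$ is nonincreasing, and*
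$$h_t(\lambda')\ge h_t(\lambda)^{(\lambda'/\lambda)^2}\qquad(\lambda'\ge\lambda>0).\tag{A.11}$$

*Proof.* By rotation invariance of $G$, the laws in question depend only on the Gram matrix of $a,a'$, so it suffices to define their limits for $r=2$. By (A.5), the limits are supported in $[0,C]$.

If $\|\tilde a-a\|\le\eta$, then $u_{n-j}(G\tilde a)$ belongs to the set $U_\eta$ for $Ga$. Lemma A.5 and a diagonal argument therefore give limits $\mathcal L^j(a,a')$ for all $j,a,a'$. They are $\tfrac12$-Hölder in $(a,a')$ for the Wasserstein-1 distance, uniformly in $j,a,a'$.

Next remove $k$ further observations, and condition on their errors, which are almost surely nonzero. By (A.5) and (A.6), their losses have slopes $\psi(\epsilon_i)+o(1)$ on the relevant ball. Thus, with probability tending to one, $u_{n-j}(Ga)$ lies in the set $U_\eta$ for sample size $n-j-k$ and tilt $Ga+\sum_{i\le k}\psi(\epsilon_i)x_i$. Since $\eta$ is arbitrary,
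$$u_{n-j}(Ga)=u_{n-j-k}\Big(Ga+\sum_{i\le k}\psi(\epsilon_i)x_i\Big)+o_P(\alpha).\tag{A.12}$$
With $M_k^2=\sum_{i\le k}\psi(\epsilon_i)^2$, it follows that
$$\mathcal L^j(a,a')=\mathbb E\,\mathcal L^{j+k}\big((a,M_k),(a',M_k)\big).$$

Let $\lambda=\|a-a'\|$. Represent $\mathcal L^0(0,\lambda)$ in the same way at level $j+k$, using $M_{j+k}$. In each representation the two vectors are at distance $\lambda$, and their squared norms are $M_k^2+O_P(1)$. After an orthogonal map, each pair is within $O_P(1/M_k)$ of the planar pair $(M_k,0),(M_k,\lambda)$. Letting $k\to\infty$ and using the uniform Hölder bound gives $\mathcal L^j(a,a')=\mathcal L^0(0,\lambda)=:\mathcal L_\lambda$.

The Gaussian kernel is positive definite, so $h_t(\|a-a'\|)$ is positive definite on every $\mathbb R^r$. It is continuous, and $h_t(0)=1$. Schoenberg's (1938) theorem states that any such function has the form $h_t(\lambda)=\mathbb Ee^{-\lambda^2W}$ for a nonnegative random variable $W$. Monotonicity follows, and Jensen's inequality gives (A.11). ∎

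### A.5 An Identity for Ties

Let the tilt be $w=0$ or $w=g$. Give the patterns probabilities proportional to $e^{-\vartheta V_s}$, where $\vartheta=n^4$. Let $\langle\cdot\rangle$ average over independent patterns $s,s'$, and set
$$\mu[F]=\tfrac\vartheta2\,\mathbb E\langle F(s,s')\rangle.$$
Patterns that are not nearly optimal have total weight at most $2^ne^{-n^2}$. Since $\vartheta$ is polynomial in $n$, these patterns and all exceptional events above are negligible under $\mu$.

**Lemma A.7.** *For either tilt, the jump of Section 2.2 is well defined w.o.p. Along a subsequence from Lemma A.6, $J_n\Rightarrow\mathcal L_\kappa$. With $R_n=|x_1^T(\beta^+-\beta^-)|/\alpha$, every bounded Lipschitz $\chi$ satisfies*
$$\frac1n\,\mu\Big[\sum_{i\in S}\chi(\mathsf J,\mathsf R_i)\Big]=\frac{f(0)}\kappa\,\mathbb E\chi(J_n,R_n)+o(1).\tag{A.13}$$

*Proof.* Condition on everything except $\epsilon_1=z$. We may restrict to $|z|\le\sqrt p$. For $j\in\{0,1\}$, define
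$$A_j(z)=\min_{s:s_1=j}V_s=\min_\beta\{L_{-1}(\beta)-w^T\beta+\ell_0(z-x_1^T\beta)-\kappa j(z-x_1^T\beta)\},$$
where $L_{-1}$ omits the first observation.

Apply (A.5) and (A.6) to $L_{-1}$. W.o.p., all $n^{-2}$-approximate minimizers of either branch lie within $C\alpha$ of $\hat\beta_{-1}$, and have first residual $z+o(1)$. Since $\partial_zV_s=\ell_0'(r_1(\beta_s))-\kappa s_1$,
$$A_0-A_1=\kappa z+o(1),\qquad(A_0-A_1)'=\kappa+o(1)\quad\text{a.e.}\tag{A.14}$$
So the branches cross exactly once, at some $z_*=o(1)$. Their minimizers there are $\beta^-$ and $\beta^+$. Bound (A.2) is unaffected by the value of $z$, because $\|x_1\|^2=o(n)$. Thus (A.8) gives
$$-r_1(\beta^-)\ge(b-o(1))\alpha,\qquad r_1(\beta^+)\ge(b-o(1))\alpha.\tag{A.15}$$

For $z=o(1)$, the two branch losses have slopes $\psi_\mp+o(1)$. Their approximate minimizers therefore lie in the sets $U_\eta$ for the tilts $w+\psi_\mp x_1$ of $L_{-1}$. By Lemma A.5 they agree with $u_{n-1}(w+\psi_\mp x_1)$ up to $o_P(\alpha)$, both in norm and in inner product with $x_1$. This is uniform over such $z$, because $U_\eta$ does not depend on $z$. Since $\psi_--\psi_+=\kappa$, Lemma A.6 gives $J_n\Rightarrow\mathcal L_\kappa$.

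By exchangeability, the left side of (A.13) equals $\mu[1_{1\in S}\chi(\mathsf J,\mathsf R_1)]$. Let $P(z)=\langle s_1\rangle$, and let $\langle\cdot\rangle_{01}$ denote the average given $s_1=0$ and $s_1'=1$. This expression is
$$\mathbb E\int f(z)\,\vartheta P(z)\{1-P(z)\}\,\langle\chi\rangle_{01}\,dz.$$

The soft minima $-\vartheta^{-1}\log\sum_{s:s_1=j}e^{-\vartheta V_s}$ also satisfy (A.14), since the weights within each branch concentrate on its approximate minimizers. Hence $P'=(\kappa+o(1))\vartheta P(1-P)$, and the measure $dP$ puts mass $1-o(1)$ on a vanishing neighborhood of zero. On that neighborhood, $f(z)=f(0)+o(1)$ and $\langle\chi\rangle_{01}=\chi(J_n,R_n)+o_P(1)$. This proves (A.13). ∎

### A.6 Proof of Theorem 2

Bound (4) was proved in Appendix A.3, and $J_n\le C$ follows from (A.5). Refine the given subsequence as in Lemma A.6, so that $J\sim\mathcal L_\kappa$. Put $\pi(t)=\mathbb P(J\le t)$.

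*Step 1: small jumps leave residuals near the edge.* Take $w=0$. Choose Lipschitz functions with
$$1_{[0,t]}\le\chi_1\le1_{[0,2t]},\qquad1_{[0,2b+\delta_t]}\le\chi_2\le1_{[0,2b+2\delta_t]}$$
on $[0,\infty)$. By Lemma A.3, nearly optimal pairs satisfy $\sum_{i\in S}\chi_1(\mathsf J)\chi_2(\mathsf R_i)\ge|S|\chi_1(\mathsf J)/2$. Applying (A.13) to both sides gives
$$\liminf_n\mathbb P(R_n\le2b+2\delta_t)\ge\pi(t)/2.$$
On this event, (A.15) yields $r_1(\beta^+)\le(b+3\delta_t)\alpha$.

For $z\in(z_*,1]$ the estimator minimizes branch 1, so its first residual is nonnegative. Adding the optimality inequalities at $z$ and $z_*$, and using strict convexity of $\ell_0$, gives $x_1^T\hat\beta\ge x_1^T\beta^+$. Hence
$$0\le r_1(\hat\beta)\le(b+4\delta_t)\alpha\quad\text{for }z\in(z_*,z_*+\delta_t\alpha).$$
The error $\epsilon_1$ is independent of $(z_*,R_n)$, and $z_*=o(1)$. By exchangeability,
$$\liminf_n\frac{\mathbb EN_n(4\delta_t)}p\ge\frac{f(0)}2\,\delta_t\,\pi(t).\tag{A.16}$$
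Comparison with (4) gives $\pi(t)\le C\delta_t\log(1/\delta_t)$, which is the first bound in (3). For small $t$ it implies
$$h_t(\kappa)\le\pi(t^{3/4})+\exp(-t^{-1/2})\le t^{1/2}.\tag{A.17}$$

*Step 2: the jump law bounds the rate of change.* Let $A(t)=\mathbb E(J\vee t)^{-1}$. Choose a map $\Phi$ from $\mathbb R^p$ into a Hilbert space such that the inner product of $\Phi(\beta)$ and $\Phi(\beta')$ is $\exp\{-\|\beta-\beta'\|^2/(t\alpha)^2\}$. Then
$$\|\Phi(\beta)-\Phi(\beta')\|\le\sqrt2\min\{1,\|\beta-\beta'\|/(t\alpha)\}.$$

Use the tilt $w_\omega=g\cos\omega+g'\sin\omega$, with $g'$ an independent copy of $g$. Its velocity $\dot w_\omega$ is standard Gaussian and independent of $w_\omega$. Put $\bar\Phi(\omega)=\langle\Phi(\beta_s)\rangle$. We have $\nabla_wV_s=-\beta_s$, and $\beta_s$ is $C/n$-Lipschitz in $w$. Thus, for almost every $\omega$,
$$\|\bar\Phi'(\omega)\|\le\frac{C\|\dot w_\omega\|}{tp}+\frac\vartheta2\big\langle\|\Phi(\beta_s)-\Phi(\beta_{s'})\|\,|\dot w_\omega^T\Delta|\big\rangle.$$
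Integrate out the velocity, and then apply Lemmas A.3 and A.7:
$$\mathbb E\|\bar\Phi'(\omega)\|\le o(1)+C\alpha\,\mu\Big[\frac{\mathsf J^2}{\mathsf J\vee t}\Big]\le o(1)+\frac Cn\,\mu\Big[\frac{|S|}{\mathsf J\vee t}\Big]\le CA(t)+o(1).$$
The bound is uniform in $\omega$, because the law of $(w_\omega,\dot w_\omega)$ does not depend on $\omega$.

By Lemma A.5, $\bar\Phi(\omega)=\Phi(u_n(w_\omega))+o_P(1)$. Integrate from $0$ to $\omega$ and apply Lemma A.6 with $\lambda=2\sin(\omega/2)$. Since $2\{1-h_t(\lambda)\}$ is the limiting mean squared distance between the two unit vectors,
$$1-h_t(\lambda)\le C\lambda A(t)\qquad(0\le\lambda\le1).\tag{A.18}$$

*Step 3: combining the bounds.* Since $J\le C$, we have $A(t)\ge c$. Take $\lambda=c'/A(t)$, with $c'$ so small that $\lambda\le\min(1,\kappa)$ and (A.18) gives $h_t(\lambda)\ge1/2$. By (A.11) and (A.17),
$$\exp\{-CA(t)^2\}\le h_t(\kappa)\le t^{1/2}.$$
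This proves the second bound in (3). The two bounds together give the moment criterion.

Finally, $A(t)=\int_t^\infty\pi(v)v^{-2}\,dv$. If $\pi(v)\le c''v\log^{-1/2}(1/v)$ held for all small $v$, then $A(t)\le2c''\log^{1/2}(1/t)+O(1)$. For small $c''$ this contradicts (3). So the reverse inequality holds along a sequence of scales. Substituting these scales into (A.16) proves (5). ∎

### A.7 Proof of Theorem 3

It suffices to work along subsequences from Lemma A.6, since the constants do not depend on them. Monotonicity of $h_t$, (A.11) and (A.17) give
$$\mathcal L_\lambda([0,t])\le e\,h_t(\lambda)\le e\,t^{\min(1,\lambda^2/\kappa^2)/2}.\tag{A.19}$$

(a) The upper bound follows from (A.5) and a union bound over $i$. By (A.12), $\|\hat\beta-\hat\beta_{-1}\|/\alpha$ has limiting law $\mathbb E\mathcal L_{|\psi(\epsilon_1)|}$. The variable $\psi(\epsilon_1)$ has a bounded density, because $f$ is bounded and $\psi'\ge c$ on each half-line. Integrating (A.19) gives the claim.

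(b) We have
$$\mathrm{JK}=\frac{n-1}{2n^2}\sum_{i,j}\|\hat\beta_{-i}-\hat\beta_{-j}\|^2,$$
which is at most $Cn\alpha^2$ w.o.p. by (a). By (A.12) and Lemma A.6, $\|\hat\beta_{-1}-\hat\beta_{-2}\|/\alpha$ has limiting law $\mathbb E\mathcal L_\lambda$ with $\lambda^2=\psi(\epsilon_1)^2+\psi(\epsilon_2)^2$.

The expected fraction of pairs within distance $t\alpha$ is thus at most $C\log^{-1/2}(1/t)+o(1)$. By Markov's inequality,
$$\limsup_n\mathbb P(\mathrm{JK}\le t^2n\alpha^2/8)\le C\log^{-1/2}(1/t).$$
Now use $n\alpha^2=p\alpha$ and (2).

(c) We may assume $\theta<\min(1,\kappa b)$. Let $u=u_n(\lambda g)$ and $d=L(u)-L(\hat\beta)$. Optimality gives $d\le\lambda g^T(u-\hat\beta)$, so $d\le\Psi_n(2\lambda g)$. By Lemma A.4, we can fix $\lambda>0$ so that $d\le\theta\alpha$ with probability at least $1-\delta/3$ for large $n$. By (A.19), we can then fix $t>0$ so that $\|u-\hat\beta\|\ge2t\alpha$ with the same probability.

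Let $s$ be a pattern active at $u$, and let $\beta'$ minimize the untilted $L_s$. Since $u$ minimizes the tilted $L_s$, we have $\|\beta'-u\|=O_P(\sqrt p/n)=o_P(\alpha)$. Also $L_s(\beta')\le L(u)$, so $d_s\le\theta\alpha$. By (A.8), w.o.p.,
$$\varsigma_ir_i(\beta')\ge(b-\theta/\kappa-o(1))\alpha>0\quad\text{for every }i.$$
Thus $L=L_s$ near $\beta'$, and $\beta'$ is the required strict local minimizer. ∎
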